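# Tight Lower Bounds for Two-Party Private Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation clustering asks for a partition of a signed graph that contradicts as few edges as possible. Liu (2022) gave differentially private algorithms with additive error $\tilde O(\sqrt{mn/\epsilon})$ on general graphs of total weight $m$, and $\tilde O(n\sqrt\Delta)$ on complete graphs of maximum positive degree $\Delta$. We show that, for approximation ratio one, both rates are optimal up to logarithmic factors once the edges are divided between two curators. This holds with unlimited interaction and computation. In particular, the optimal error on weighted graphs is $\Theta(n^{1.5}/\epsilon)$ for two curators, against $O(n\log n/\epsilon)$ for one. The same proof shows that finding a $(1+\gamma)$-approximate clustering without privacy takes $\Omega(n/\gamma^2)$ bits of two-way communication, which is also tight up to logarithmic factors.

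## 1 Introduction

In correlation clustering [BBC04], the edges of an $n$-node graph are marked positive or negative. A partition of the nodes pays for each positive edge that it cuts and each negative edge that it leaves inside a cluster. The goal is to minimize this disagreement.

Since the edges often describe people, Bun, Eliáš and Kulkarni [BEK21] studied the problem under differential privacy (DP) [DMNS06]. Their efficient algorithm has additive error about $n^{1.75}$. Liu [Liu22] reduced this to $\tilde O(\sqrt{mn/\epsilon})$, where $m$ is the total weight. Liu also obtained error $\tilde O(n\sqrt\Delta)$, for constant $\epsilon$, on unweighted complete graphs of maximum positive degree $\Delta$.

A curator who sees the whole graph can do better. The exponential mechanism [MT07] has error $O(n\log n/\epsilon)$ with no multiplicative loss, and this is optimal [FZ26]. Near-linear error is also possible in polynomial time if a multiplicative loss is allowed [CFL+22, EKK+26].

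However, the algorithm behind Liu's first bound does not need such a curator. It publishes synthetic versions of the positive and negative edges separately, and then runs any exact or approximate solver on them. So it still works when one organization records friendships, another records conflicts, and neither trusts the other. We ask how far its error can be improved in this setting. The two curators could exchange any number of adaptively chosen messages, and they need only one good clustering. We prove that this freedom gains them at most logarithmic factors.

### 1.1 Our Contributions

Our first result concerns weighted graphs.

**Theorem 1.1 (Informal).** *Suppose that one party holds the positive edges and the other holds the negative edges. For $\delta\ll\epsilon\le1$ and $m\gg n/\epsilon$, every $(\epsilon,\delta)$-DP protocol has an input of total weight at most $m$ on which*
$$\mathbb E[\mathrm{dis}]\ge \mathrm{OPT}+\Omega\big(\min\{\sqrt{mn/\epsilon},\ n^{1.5}/\epsilon\}\big).$$

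The first term matches Liu's bound up to its factor $\log^2(n/\delta)$. The second is tight up to a constant. For complete graphs we determine the tradeoff with the approximation ratio.

**Theorem 1.2 (Informal).** *Let $\epsilon$ be a small constant and $\delta=1/\mathrm{poly}(n)$. On unweighted complete graphs of maximum positive degree $\Delta$, the optimal additive error of a two-party protocol with ratio $1+\gamma$, for small $\gamma\ge0$, is*
$$\tilde\Theta\big(n\cdot\min\{\sqrt\Delta,\ 1/\gamma\}\big).$$

Thus our lower bounds concern ratios close to one. They do not apply at the larger ratios of Liu's polynomial-time solvers, and Theorem 1.2 shows that such a restriction is necessary on complete graphs.

Both theorems follow from a lower bound on information cost, which has a non-private consequence as well.

**Theorem 1.3 (Informal).** *For $n^{-1/2}\le\gamma\ll1$, finding a $(1+\gamma)$-approximate clustering of an unweighted complete graph takes $\Omega(n/\gamma^2)$ bits of two-way communication. A $p$-pass streaming algorithm therefore needs $\Omega(n/(p\gamma^2))$ bits of memory.*

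To our knowledge, no error bound above the single-curator bound was known for two interacting curators, and no bound of order $n/\gamma^2$ was known for two-way communication for this problem.

### 1.2 Our Techniques

An argument that uses only the privacy of the output cannot pass $n\log n/\epsilon$. We instead start from the observation of McGregor et al. [MMP+10] that a private transcript carries little information about each input bit. It then suffices to show that error $o(n^{1.5})$ requires revealing $\Omega(n^2)$ bits.

Each party receives a random sign matrix with a planted biased submatrix. The two submatrices have the same column set $b$, which is one of $N=2^{\Theta(n)}$ possibilities. We tune the bias so that either matrix alone leaves about $N^{1/3}$ candidates for $b$, while the two together reveal it. A simple graph then forces every near-optimal clustering to recover a quarter of $b$.

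The main technical step says that a party's candidates rarely concentrate in any prescribed small set. We need failure probability $e^{-\Omega(n^2)}$, although a single unusual submatrix appears with probability $e^{-O(n)}$. To get it, we pass to a subfamily of candidates that share a core and are spread out elsewhere. We then sample $\Omega(n)$ of them and orthogonalize. A concentration of candidates thereby produces $\Omega(n)$ orthogonal large deviations at once.

This step controls each party separately. To combine them, we stop the protocol when one party's evidence for $b$ first becomes large. Only one party speaks at a time, so the other's evidence is still small at that moment. Optional stopping then gives a bound independent of the number of rounds.

Several ingredients adapt known ideas. The choice of subfamily combines energy increments [FK99], correlation rounding [RT12] and spread families [ALWZ20]. Using many nearly orthogonal samples to strengthen concentration is an idea of Subag [Sub18] from spin glass theory. Our direct sum argument follows [BJKS04].

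### 1.3 More Related Work

McGregor et al. [MMP+10] proved two-party lower bounds for estimating a number, including $\tilde\Omega(\sqrt D)$ for the Hamming distance of $D$-bit strings and $\Omega(D)$ for a specially constructed function. Our bounds are for finding a solution.

For releasing all cuts, the rates $\sqrt{mn/\epsilon}$ and $n/(\gamma\epsilon)$ are known to be necessary even for one curator [EKKL20, EKK+26, LM26], and our scaling of degrees and weights parallels those works. Likewise, a sketch of all cuts needs $\Omega(n/\gamma^2)$ bits [ACK+16]. Such arguments decode the graph from many cut values, which a single clustering does not provide.

Correlation clustering in streams was studied in [ACG+15], and one pass with $\tilde O(n/\gamma^2)$ bits suffices for ratio $1+\gamma$ [BCMT23]. Garg, He and Papakonstantinou [GHP26] proved that additive error $\gamma n^2$ needs $\Omega(n/\gamma^2)$ adjacency queries, a more restrictive model than communication. See [BMV+18] for statistical thresholds of planted submatrices, and [RWYZ21] for communication bounds for detecting planted structures.

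### 1.4 Outline

Section 2 defines the model. Section 3 constructs the hard instance and proves the information bound. Sections 4 and 5 apply it to general and unweighted graphs. The appendices contain standard facts and the proofs of two lemmas about random matrices.

## 2 Preliminaries

**Definition 2.1 (Correlation clustering).** A graph $G$ gives each pair $e$ of nodes a signed weight $z_e$. Its total weight is $\sum_e|z_e|$, and it is *unweighted complete* if every $z_e=\pm1$. For a partition $\mathcal C$, the disagreement $\mathrm{dis}(\mathcal C,G)$ is the sum of $|z_e|$ over positive pairs between clusters and negative pairs inside clusters. Its minimum is $\mathrm{OPT}(G)$. The *excess* of $\mathcal C$ is $\mathrm{dis}(\mathcal C,G)-\mathrm{OPT}(G)$.

The *gain* of $\mathcal C$ is the sum of $z_e$ over pairs inside clusters. Gain plus disagreement equals the total positive weight, so the excess is also the shortfall from the maximum gain.

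**Definition 2.2 (Neighboring graphs).** Two graphs on the same nodes are neighboring if $\sum_e|z_e-z'_e|\le2$.

**Definition 2.3 (Two-party privacy).** Alice and Bob hold disjoint sets of edges whose union is $G$. They alternately send randomized messages for any finite number of rounds. The transcript $\Pi$ consists of all messages and public coins. At the end, one party outputs a clustering. The protocol is $(\epsilon,\delta)$-DP if
$$\Pr[\Pi(G)\in\mathcal O]\le e^\epsilon\Pr[\Pi(G')\in\mathcal O]+\delta$$
for every event $\mathcal O$ and all neighboring inputs that differ only in one party's edges.

Our lower bounds even allow the output to depend non-privately on the input of the party who produces it. In the matching protocols, the output is a function of $\Pi$. We write the proofs for countable message sets. The hard inputs range over a finite set, so for real-valued messages one only replaces ratios of probabilities by densities.

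The next two results are used only for upper bounds.

**Theorem 2.4 ([Liu22, Lemma 3.1 and Proposition 3.2], building on [EKKL20, BEK21]).** *For $\epsilon,\delta\in(0,1/2)$, there is an $(\epsilon,\delta)$-DP algorithm that maps a graph $G$ of total weight at most $m$ to a synthetic graph $H$ with*
$$\mathbb E\max_{\mathcal C}|\mathrm{dis}(\mathcal C,H)-\mathrm{dis}(\mathcal C,G)|=O\big(\sqrt{mn/\epsilon}\,\log^2(n/\delta)\big).$$

**Theorem 2.5 ([LM26, Theorem 1.1]).** *Let $\gamma\le1/4$, $\epsilon\le1$ and $\delta<1/10$ be at least inverse polynomial in $n$. For graphs $G$ with nonnegative weights, there is an algorithm, $(\epsilon,\delta)$-DP under changes of total weight one, that outputs a graph $H$ with the following property. With probability $1-n^{-2}$, every cut of weight $x$ in $G$ has weight $(1\pm\gamma)x\pm O(n\log n/(\epsilon\gamma))$ in $H$.*

Information is measured in nats. Appendix A lists the standard inequalities we use.

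## 3 The Hard Instance

Let $q$ be a large integer constant and let $k\to\infty$. Put
$$N=q^{2k},\qquad L=\ln N,\qquad \theta=\frac{\sqrt{5L/3}}{k},\qquad \zeta=\frac1{\sqrt{\ln q}},\qquad R=\lceil\ln q\rceil .$$
The notation $O(\zeta)$ hides constants independent of $q$, and we fix $q$ so that all such terms are below $0.001$. Other asymptotic notation may depend on $q$. We take $k$ large enough that $\theta\le\zeta\le1/2$, and we often use
$$e^k\le N^\zeta,\qquad e^{\theta k^{3/2}}\le N^\zeta .$$

**The matrices.** Consider sign matrices with $k$ groups of $q^2$ rows and $2k$ groups of $q$ columns. A *row selection* $a$ picks one row from every group, and a *column selection* $b$ picks one column from every group. There are $N$ selections of each kind. We identify sets with indicator vectors and write $X(a,b)=a^\top Xb$.

Let $\mu_0$ be the uniform distribution on sign matrices. Under $\mu_{a,b}$ the entries are independent signs, with mean $\theta$ on $a\times b$ and mean zero elsewhere. To draw an instance, choose $\sigma=(a,a',b)$ uniformly. Then, independently given $\sigma$, give Alice $X\sim\mu_{a,b}$ and Bob $Y\sim\mu_{a',b}$.

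**The graph.** Let $Z$ be $X$ stacked on top of $Y$. The unweighted complete graph $G(X,Y)$ has a node for each row and column of $Z$, and $2k$ further nodes called *anchors*. It thus has $n_0=2k(q^2+q+1)$ nodes. The signs are as follows.

- Every edge touching an anchor is positive.
- Every edge between two rows or between two columns is negative.
- The edge between row $i$ and column $j$ has sign $Z_{ij}$.

This section proves the following theorem.

**Theorem 3.1.** *There are constants $c_0,k_0>0$ such that the following holds for all $k\ge k_0$ and $g\ge1$. Let $(\boldsymbol\sigma,\mathbf X,\mathbf Y)$ consist of $g$ independent instances. Suppose that a protocol satisfies*
$$I(\mathbf X,\mathbf Y;\Pi\mid\boldsymbol\sigma)\le c_0gk^2,$$
*and that one party outputs a clustering of each graph $G(X_i,Y_i)$. Then, with probability at least $0.9$, the excesses sum to at least $gk^{3/2}/2$.*

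We first show that a protocol of low information cost cannot locate $b$, and then that a good clustering does locate it.

### 3.1 Information Analysis

For sets of groups $I\subseteq[k]$ and $J\subseteq[2k]$, let $a_I$ and $b_J$ be the corresponding *partial selections*. We always write $s=|I|/k$ and $t=|J|/(2k)$, so that
$$e^{\theta^2|I||J|/2}=N^{5st/3}.$$

**Definition 3.2 (Dense and typical).** A pair $(a,b)$ is *dense* in $X$ if
$$\big|X(a_I,b_J)-\theta|I||J|\big|\le4k^{3/2}\quad\text{for all } I,J.$$
It is *typical* for $X$ if it is dense and the following conditions hold.

1. $\|X\|_{\rm op}\le C_0q\sqrt k$, where $C_0$ is a large constant independent of $q$.
2. $|u^\top Xv|\le5\|u\|\|v\|\sqrt{RL}$ whenever $u$ is a sum of $R$ partial row selections and $v$ is a sum of $R$ partial column selections.
3. For all $I,J$ with $t\le1/4$, at most $N^{s(1-5t/3)+15\zeta}$ partial selections $\tilde a$ on $I$ satisfy $X(\tilde a,b_J)\ge\theta|I||J|-4k^{3/2}$.
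4. For all $I,J$, at most $N^{(1-t)(1/3-s)_++15\zeta}$ dense pairs agree with $(a,b)$ on $I$ and $J$.

**Lemma 3.3.** *If $X\sim\mu_{a,b}$, then $(a,b)$ is typical for $X$ with probability $1-o(1)$. Whenever it is typical, $\mu_{a,b}(X)/\mu_0(X)\le N^{5/3+O(\zeta)}$.*

We measure the evidence that $X$ gives for $b$ by
$$f_b(X)=\frac1N\sum_a\frac{\mu_{a,b}(X)}{\mu_0(X)}\,\mathbf 1[(a,b)\text{ is typical for }X].$$
Then $\mathbb E_{\mu_0}f_b\le1$ and $f_b\le N^2$. Our main technical lemma is the following.

**Lemma 3.4.** *There is a constant $c_1>0$ such that, for large $k$ and every set $S$ of at most $N^{0.9}$ column selections,*
$$\Pr_{X\sim\mu_0}\Big[\frac1N\sum_{b\in S}f_b(X)>N^{-0.055}\Big]\le e^{-c_1k^2}.$$

Both lemmas are proved in Appendix B. We also need to cap a likelihood ratio while keeping it a martingale.

**Lemma 3.5.** *Let $(r_j)$ be a nonnegative martingale with $r_0=1$, and let $K\ge1$. There is a martingale $(\tilde r_j)$ with $\tilde r_0=1$ and $\min\{r_j,K\}\le\tilde r_j\le K$. If $r_j=r_{j-1}$ identically at some step $j$, then also $\tilde r_j=\tilde r_{j-1}$.*

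*Proof.* The process $w_j=(K-r_j)_+$ is a submartingale. Let $\mathbb E_{j-1}$ denote expectation given the first $j-1$ steps. Set $\tilde w_0=w_0$ and
$$\tilde w_j=\tilde w_{j-1}\cdot\frac{w_j}{\mathbb E_{j-1}w_j},$$
with $\tilde w_j=0$ if the denominator vanishes. Since $w_{j-1}\le\mathbb E_{j-1}w_j$, induction gives $0\le\tilde w_j\le w_j$. In particular, the denominator vanishes only when $\tilde w_{j-1}=0$. So $\tilde w$ is a martingale, and $\tilde r=K-\tilde w$ has the stated properties. ∎

**Lemma 3.6.** *Suppose that the transcript of a protocol for one instance determines a set $\hat B$ of at most $3k$ columns. Then*
$$\Pr\big[|\hat B\cap b|\ge k/2\big]\le\frac{2\,I(X,Y;\Pi\mid\sigma)}{c_1k^2}+o(1),$$
*where the $o(1)$ term does not depend on the protocol.*

*Proof.* Treat the public coins as part of Alice's first message. Let $T$ be the number of messages, and let $\nu$ be the marginal law of $\Pi$.

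**Factoring the transcript.** For each message of Alice, divide its probability given her input $x$ and the earlier messages by its $\nu$-probability given the earlier messages. Let $r_j(x)$ be the product of these ratios up to time $j$. Define $r'_j(y)$ in the same way for Bob. Then
$$\Pr[\Pi=\pi\mid x,y]=r_T(x)\,r'_T(y)\,\nu(\pi).$$
Every input pair has positive probability, so $r_j(x)$ and $r'_j(y)$ are martingales under $\nu$. The first moves only when Alice speaks, and the second only when Bob speaks.

Under the actual joint law of the inputs and the transcript,
$$\mathbb E\ln r_T(X)+\mathbb E\ln r'_T(Y)=I(X,Y;\Pi)\le I(X,Y;\Pi\mid\sigma)+3L .$$
The factorization also gives $\mathbb E[1/r_T(X)]\le1$ and $\mathbb E[1/r'_T(Y)]\le 1$. Hence the negative part of each logarithm has mean at most one. Put $K=e^{c_1k^2/2}$. Markov's inequality gives
$$\Pr[r_T(X)>K\text{ or }r'_T(Y)>K]\le\frac{I(X,Y;\Pi\mid\sigma)+3L+2}{c_1k^2/2}.\tag{1}$$

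Apply Lemma 3.5 to each $r_j(x)$, and define
$$A_j(b)=\mathbb E_{x\sim\mu_0}[f_b(x)\tilde r_j(x)],\qquad A_j=1+\mathbb E_{x\sim\mu_0}\tilde r_j(x).$$
Define $B_j(b)$ and $B_j$ likewise for Bob. All of these are bounded $\nu$-martingales. The product of one of Alice's and one of Bob's is again a martingale, because only one factor moves at each step. In particular, $\mathbb E_\nu[A_TB_T]=4$.

Consider the event that $|\hat B\cap b|\ge k/2$, both planted pairs are typical, and both ratios are at most $K$. Its probability is at most
$$\mathbb E_b\,\mathbb E_\nu\big[A_T(b)B_T(b)\,\mathbf 1[|\hat B\cap b|\ge k/2]\big],\tag{2}$$
where $b$ is now uniform and independent of the transcript. By (1) and Lemma 3.3, it remains to show that (2) is $o(1)$.

**One party.** Fix a transcript. Since $\tilde r_T\le K$, Lemma 3.4 shows that every $S$ with $|S|\le N^{0.9}$ satisfies
$$\frac1N\sum_{b\in S}A_T(b)\le N^{-0.055}(A_T-1)+N^2Ke^{-c_1k^2}\le N^{-0.055}A_T.\tag{3}$$
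Put $M=2N^{0.045}$. Fewer than $\lfloor N^{0.9}\rfloor$ selections have $A_T(b)>MA_T$, since that many would violate (3). Applying (3) to the set of these selections gives
$$\mathbb E_b\,(A_T(b)-MA_T)_+\le N^{-0.055}A_T.\tag{4}$$
The same bound holds for Bob.

**Both parties.** Fix $b$. Let $\tau$ be the first time $j$ at which $A_j(b)>2MA_j$ or $B_j(b)>2MB_j$. Neither inequality holds at time zero, and only one side moves at a time. So exactly one of them holds at time $\tau$. It follows that $A_\tau(b)B_\tau(b)\le4M\Psi_\tau$, where
$$\Psi_j=(A_j(b)-MA_j)_+B_j+(B_j(b)-MB_j)_+A_j .$$
Each summand is the positive part of a martingale, so $\Psi$ is a nonnegative submartingale. Optional stopping gives
$$\mathbb E_\nu[A_T(b)B_T(b)\mathbf 1_{\tau\le T}]=\mathbb E_\nu[A_\tau(b)B_\tau(b)\mathbf 1_{\tau\le T}]\le4M\,\mathbb E_\nu\Psi_T .$$
By (4), the average of the right side over $b$ is at most $32MN^{-0.055}=64N^{-0.01}$.

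If the process never stops, then $A_T(b)B_T(b)\le4M^2A_TB_T$. For fixed $\hat B$, at most $2^{3k}q^{3k/2}\le N^{0.8}$ selections share $k/2$ or more columns with $\hat B$. So this case contributes at most $16M^2N^{-0.2}=64N^{-0.11}$ to (2). ∎

### 3.2 Utility Analysis

Call a cluster with the most anchors the *main cluster*.

**Lemma 3.7.** *With probability $1-o(1)$, the following holds for every clustering of $G(X,Y)$ with excess at most $k^{3/2}$. Its main cluster contains at most $3k$ columns, and at least $k/2$ of them lie in $b$.*

*Proof.* Write $E=2k\sqrt L$, so that $k^{3/2}\le0.01E$. With probability $1-o(1)$ we have $\lambda:=\|Z\|_{\rm op}=O(\sqrt k)$, by Lemma 3.3. The planted sum $Z(a\cup a',b)$ has mean $4\theta k^2=\sqrt{20/3}\,E$. By Hoeffding's inequality, it exceeds $2.58E$ with probability $1-o(1)$. Assume both events.

A cluster with $y$ anchors, a set $U$ of $u$ rows and a set $W$ of $v$ columns has gain
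$$\frac32y^2-\frac{(u-y)^2+(v-y)^2}2+\frac{u+v-y}2+Z(U,W).\tag{5}$$
Putting the anchors together with $a$, $a'$ and $b$, and leaving all other nodes alone, gains at least $6k^2+2.58E$. So the clustering under consideration gains at least $6k^2+2.57E$.

**The shape of the clustering.** For any cluster, put $\rho=u+v$ and $d=(\rho-2\lambda)_+$. We have $Z(U,W)\le\min\{\rho^2/4,\lambda\rho/2\}$ and $(u^2+v^2)/2\ge\rho^2/4$. Hence (5) is at most
$$\frac{y^2}2+y\rho-\frac{\rho d}4+\frac\rho2\ \le\ \frac{y^2}2+2\lambda y+yd-\frac{d^2}4+\frac\rho2\ \le\ \frac32y^2+2\lambda y+\frac\rho2.\tag{6}$$
If the main cluster has $y_1$ anchors, summing (6) bounds the total gain by $3ky_1+O(k^{3/2})$. Thus $y_1\ge2k-O(\sqrt k)$. By (6) again, all other clusters together gain at most $O(k)$. So the main cluster satisfies
$$Z(U,W)-\frac{(u-y_1)^2+(v-y_1)^2}2\ge2.57E-O(k).$$
Since $Z(U,W)\le\lambda n_0=O(k^{3/2})$, for large $k$ we obtain
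$$u,v\le\kappa:=2k+k^{4/5}\le 3k,\qquad Z(U,W)\ge2.56E.\tag{7}$$

**The overlap with $b$.** Condition on $\sigma$ only, and consider all $U,W$ of size at most $\kappa$ with $|W\cap b|<k/2$. Write $|U\cap(a\cup a')|=2k\eta$. The mean of $Z(U,W)$ is at most $\theta k^2\eta\le0.65\eta E$.

Using $\sum_{i\le j}\binom{2kp}{i}\le p^je^{2k}$ for $p\in\{q,q^2\}$, there are at most $N^{1+O(\zeta)}$ choices of $W$. For each $\eta$, there are at most $N^{2-2\eta+O(\zeta)}$ choices of $U$. A given sum exceeds its mean by $\kappa\sqrt{(6.02-4\eta)L}$ with probability at most $N^{-3.01+2\eta}$.

Take a union bound over these pairs and the $2k+1$ values of $\eta$. With probability $1-o(1)$, all of them satisfy
$$Z(U,W)\le\big(0.65\eta+\sqrt{6.02-4\eta}+o(1)\big)E\le2.46E .$$
The last step holds because $0.65\eta+\sqrt{6.02-4\eta}$ decreases in $\eta$. By (7), the main cluster is not one of these pairs. ∎

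*Proof of Theorem 3.1.* Put $I_i=I(X_i,Y_i;\Pi\mid\boldsymbol\sigma)$. The instances are independent given $\boldsymbol\sigma$, so $\sum_iI_i\le c_0gk^2$.

For each $i$ we build a protocol for a single instance. The parties place their input in position $i$ and draw the other $\sigma_j$ publicly. They draw their other matrices privately and run the given protocol. The party with the output then announces the columns of the main cluster in position $i$, or the empty set if there are more than $3k$ of them.

This protocol has conditional information cost at most $I_i+2kq$. By Lemmas 3.6 and 3.7, the excess in position $i$ is at most $k^{3/2}$ with probability at most $2I_i/(c_1k^2)+o(1)$. For $c_0=c_1/100$ and large $k$, these probabilities average at most $0.05$. By Markov's inequality, with probability at least $0.9$, at least half of the positions have excess above $k^{3/2}$. ∎

## 4 General Graph

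We first turn privacy into an information bound, in the spirit of [MMP+10]. Fix the constant $h=\lceil80q^3/c_0\rceil$, and enlarge $k_0$ so that $k_0^2\ge h$.

**Lemma 4.1.** *Suppose that Alice builds her edges from $\mathbf X$ and Bob builds his from $\mathbf Y$. Suppose also that any change to at most $h$ entries of one matrix can be made in at most $1/\epsilon$ neighboring steps. If $\delta\le\epsilon/h$, then every $(\epsilon,\delta)$-DP protocol satisfies $I(\mathbf X,\mathbf Y;\Pi\mid\boldsymbol\sigma)\le c_0gk^2$.*

*Proof.* Split each matrix into blocks of at most $h$ entries, using at most $8q^3gk^2/h$ blocks in total. The blocks are independent given $\boldsymbol\sigma$. By Fact A.3, it suffices to show that $\Pi$ has at most $10$ nats of information about one block, given $\boldsymbol\sigma$ and all other blocks.

Under this conditioning, let $P_\omega$ be the law of $\Pi$ when the block equals $\omega$, and let $\bar P$ be the mixture over $\omega$. Group privacy gives $P_\omega(\mathcal O)\le e\bar P(\mathcal O)+e/h$ for every event $\mathcal O$. Hence the event $P_\omega/\bar P>2e$ has $P_\omega$-probability at most $2e/h$.

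Every $\omega$ has probability at least $4^{-h}$, so $P_\omega/\bar P\le4^h$ everywhere. The information is therefore at most $\ln(2e)+(2e/h)\,h\ln4<10$. ∎

**Theorem 4.2.** *There are constants $c,C>0$ such that the following holds. Let $n\ge C$, $0<\epsilon\le1$, $0\le\delta\le c\epsilon$, $m\ge Cn/\epsilon$ and $0\le\gamma\le c$. Let Alice hold the positive edges and Bob the negative edges. If an $(\epsilon,\delta)$-DP protocol satisfies*
$$\mathbb E\,\mathrm{dis}(\mathcal C,G)\le(1+\gamma)\mathrm{OPT}(G)+\beta$$
*on all $n$-node graphs of total weight at most $m$, then*
$$\beta\ge c\cdot\min\Big\{\sqrt{\frac{mn}\epsilon},\ \frac{n^{3/2}}\epsilon,\ \frac n{\gamma\epsilon}\Big\}.$$

*Proof.* We modify $G(X,Y)$ so that its positive edges depend only on $X$ and its negative edges only on $Y$. Give each node $v$ a twin $v^*$, joined to it with weight $+n_0$. For a row $i$ and a column $j$, set the weights as follows.

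- If $i$ is a row of $X$, give $ij$ weight $X_{ij}+1$ and give $i^*j^*$ weight $-1$.
- If $i$ is a row of $Y$, give $ij$ weight $Y_{ij}-1$ and give $i^*j^*$ weight $+1$.

The other original edges are unchanged, and all remaining pairs have weight zero.

Moving a separated twin into its partner's cluster gains $n_0$ and loses at most $n_0-1$. Once every twin has been moved, the gain equals that of the induced clustering of $G(X,Y)$. So the two graphs have the same maximum gain, and the excess of any clustering is at least that of its restriction to $G(X,Y)$. The new graph has total weight at most $3n_0^2$.

Let $d=\min\{n,\epsilon m/n,c'/\gamma^2\}$, where $c'$ is a constant chosen below. Take the largest $k$ with $n_0\le d/2$, and let $g=\lfloor n/(2n_0)\rfloor$. For large $C$ and small $c$, we have $k\ge k_0$. Form $G$ from $g$ independent copies of the modified graph, padded with isolated nodes. Multiply all weights by $w=\lfloor1/\epsilon\rfloor/h$. The total weight is at most $3wgn_0^2\le nd/\epsilon\le m$.

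Changing $h$ matrix entries moves the weights by at most $2\lfloor1/\epsilon\rfloor$ in $\ell_1$. Linear interpolation does this in $\lfloor1/\epsilon\rfloor$ neighboring steps. By Lemma 4.1 and Theorem 3.1, the expected excess is at least
$$0.45\,wgk^{3/2}\ge c''n\sqrt d/\epsilon,$$
where $c''>0$ does not depend on $c'$. On the other hand,
$$\gamma\,\mathrm{OPT}(G)\le\gamma nd/\epsilon\le\sqrt{c'}\,n\sqrt d/\epsilon .$$
Choosing $\sqrt{c'}=c''/2$ gives $\beta\ge c''n\sqrt d/(2\epsilon)$. ∎

For $\gamma=0$, known release mechanisms match this bound. As with the exponential mechanism, we do not restrict the running time.

**Proposition 4.3.** *For $\epsilon,\delta\in(0,1/2)$, one message from each party suffices for expected excess*
$$O\big(\min\{\sqrt{mn/\epsilon}\,\log^2(n/\delta),\ n^{3/2}/\epsilon\}\big).$$

*Proof.* For the first bound, each party applies Theorem 2.4 to its own edges. They output a clustering that minimizes the sum of the two synthetic disagreements.

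For the second, each party publishes its weight on every pair with independent $\mathrm{Lap}(2/\epsilon)$ noise, and they maximize the noisy gain. If $\Xi$ is the symmetric matrix of total noise, every gain changes by at most $n\|\Xi\|_{\rm op}/2$. Fact A.2 gives $\mathbb E\|\Xi\|_{\rm op}=O(\sqrt n/\epsilon)$. ∎

## 5 Unweighted Graph

In this section the pairs of nodes are publicly divided between the parties, and each party knows the signs of its own pairs.

**Theorem 5.1.** *There are constants $c,C>0$ such that the following holds for $C\le\Delta\le n$ and $\epsilon,\delta,\gamma\in[0,c]$, under a suitable division of the pairs. Suppose that an $(\epsilon,\delta)$-DP protocol satisfies $\mathbb E\,\mathrm{dis}(\mathcal C,G)\le(1+\gamma)\mathrm{OPT}(G)+\beta$ on all unweighted complete $n$-node graphs of maximum positive degree at most $\Delta$. Then*
$$\beta\ge c\,n\min\{\sqrt\Delta,\ 1/\gamma\}.$$

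*Proof.* Let $d=\min\{\Delta,c'/\gamma^2\}$ for a small constant $c'\le1$. Take the largest $k$ with $n_0\le d$, and let $g=\lfloor n/n_0\rfloor$. As before, $k\ge k_0$. Form $G$ from $g$ independent copies of $G(X,Y)$ and the leftover nodes, making all other pairs negative. Alice owns the pairs given by $\mathbf X$, and Bob owns the rest.

Every positive degree is below $d$, so the clustering into singletons shows that $\mathrm{OPT}(G)\le nd$. Also, $\mathrm{OPT}(G)$ is the sum of the optima of the copies. Hence the excess on $G$ is at least the sum of the excesses on the copies.

If $c\le1/h^2$, the protocol is $(1/h,1/h^2)$-DP. Flipping one entry is one neighboring step, so Lemma 4.1 applies with these parameters. By Theorem 3.1, the expected excess is at least $0.45\,gk^{3/2}=\Omega(n\sqrt d)$. For small $c'$, the term $\gamma\,\mathrm{OPT}(G)\le\sqrt{c'}\,n\sqrt d$ is at most half of this. ∎

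**Proposition 5.2.** *For constant $\epsilon\in(0,1/2)$, $\delta=n^{-\Theta(1)}$ and $0\le\gamma\le1$, one message from each party achieves $\beta=\tilde O(n\min\{\sqrt\Delta,1/\gamma\})$ on these graphs.*

*Proof.* Let $x(\mathcal C)$ count the positive edges between clusters, let $p(\mathcal C)$ count all pairs inside clusters, and let $m^+$ be the number of positive edges. Then
$$\mathrm{dis}(\mathcal C,G)=2x(\mathcal C)+p(\mathcal C)-m^+,\qquad x(\mathcal C)\le\mathrm{dis}(\mathcal C,G).$$
Each party releases a synthetic version of its positive edges. They minimize $2\hat x+p$, where $\hat x$ is the resulting estimate of $x$. Since $m^+\le n\Delta$, Theorem 2.4 gives excess $\tilde O(n\sqrt\Delta)$.

If $1/\gamma<\sqrt\Delta$, use Theorem 2.5 with parameter $\gamma/8$ instead. As in [Liu22], $x(\mathcal C)$ is twice the expected weight of the cut formed by sending each cluster to a random side. Hence, with probability $1-2n^{-2}$,
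$$|\hat x(\mathcal C)-x(\mathcal C)|\le\tfrac\gamma8\,\mathrm{dis}(\mathcal C,G)+\tilde O(n/\gamma)\quad\text{for all }\mathcal C.$$
The ratio is then at most $(1+\gamma/4)/(1-\gamma/4)\le1+\gamma$. The failure event adds $O(1)$ to the expected cost. ∎

Finally, we drop privacy and count bits.

**Theorem 5.3.** *There is a constant $c>0$ such that the following holds for $n^{-1/2}\le\gamma\le c$, under a suitable division of the pairs. A randomized protocol that finds a $(1+\gamma)$-approximate clustering of every unweighted complete graph with probability $2/3$ must communicate $\Omega(n/\gamma^2)$ bits. A $p$-pass streaming algorithm with this guarantee uses $\Omega(n/(p\gamma^2))$ bits of memory.*

*Proof.* Use the graph of Theorem 5.1 with $d=c'/\gamma^2\le n$. For small $c'$, a $(1+\gamma)$-approximation has excess at most $\gamma nd<gk^{3/2}/2$. By Theorem 3.1, the information cost must exceed $c_0gk^2=\Omega(nd)$. The communication is at least the information cost.

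The parties can simulate a $p$-pass algorithm on Alice's edges followed by Bob's by sending its memory $2p-1$ times. This gives the second claim. ∎

## References

[ACG+15] K. J. Ahn, G. Cormode, S. Guha, A. McGregor, A. Wirth. Correlation clustering in data streams. ICML 2015.

[ACK+16] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS 2016.

[ALWZ20] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. STOC 2020.

[BBC04] N. Bansal, A. Blum, S. Chawla. Correlation clustering. Machine Learning, 2004.

[BCMT23] S. Behnezhad, M. Charikar, W. Ma, L.-Y. Tan. Single-pass streaming algorithms for correlation clustering. SODA 2023.

[BEK21] M. Bun, M. Eliáš, J. Kulkarni. Differentially private correlation clustering. ICML 2021.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

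[BMV+18] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Trans. Inf. Theory, 2018.

[CFL+22] V. Cohen-Addad, C. Fan, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, J. Tarnawski. Near-optimal correlation clustering with privacy. NeurIPS 2022.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[EKKL20] M. Eliáš, M. Kapralov, J. Kulkarni, Y. T. Lee. Differentially private release of synthetic graphs. SODA 2020.

[EKK+26] M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670.

[FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

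[FZ26] C. Fan, Z. Zou. The hardness of private release via witness recovery. arXiv:2612.44335.

[GHP26] S. Garg, S. He, P. A. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104.

[Lat05] R. Latała. Some estimates of norms of random matrices. Proc. AMS, 2005.

[Liu22] D. Liu. Better private algorithms for correlation clustering. COLT 2022.

[LM26] C. Liu, B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.

[MMP+10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[RWYZ21] C. Rashtchian, D. Woodruff, P. Ye, H. Zhu. Average-case communication complexity for statistical problems. COLT 2021.

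[Sub18] E. Subag. Free energy landscapes in spherical spin glasses. arXiv preprint, 2018.

[Ver18] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## A More Preliminaries

**Fact A.1 (Hoeffding).** Let $\xi_i$ be independent signs with arbitrary means, and let $S=\sum_ip_i\xi_i$. Then $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{\lambda^2\|p\|^2/2}$ for all $\lambda$. Hence $\Pr[S-\mathbb ES\ge z]\le e^{-z^2/(2\|p\|^2)}$ for $z>0$.

**Fact A.2 ([Ver18, Theorem 4.4.5], [Lat05]).** Let a $d_1\times d_2$ matrix have independent centered entries. If the entries are bounded by $2$, its operator norm is $O(\sqrt{d_1}+\sqrt{d_2})$ with probability $1-o(1)$ as $d_1+d_2\to\infty$. If their fourth moments are at most one, the same bound holds in expectation. The constants are absolute. Symmetric matrices are handled by splitting them into two triangles.

**Fact A.3 (Chain rule).** If $W_1,\dots,W_r$ are independent given $\sigma$, then
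$$\sum_iI(W_i;\Pi\mid\sigma)\le I(W_1,\dots,W_r;\Pi\mid\sigma)\le\sum_iI(W_i;\Pi\mid W_{-i},\sigma).$$

**Fact A.4 (Group privacy).** For inputs joined by $j$ neighboring steps, the inequality of Definition 2.3 holds with parameters $(j\epsilon,\ je^{j\epsilon}\delta)$.

## B Omitted Proofs

### B.1 Proof of Lemma 3.3

Let $X\sim\mu_{a,b}$. There are $8^k$ pairs $(I,J)$, and each violates denseness with probability at most $2e^{-4k}$. So $(a,b)$ is dense with probability $1-o(1)$.

**Conditions 1 and 2.** We have $\|\mathbb EX\|_{\rm op}=\theta\sqrt2\,k\le2\sqrt L$, so Condition 1 follows from Fact A.2.

There are at most $N^2$ partial selections of each kind, and hence at most $N^{4R}$ pairs $(u,v)$. For each pair, $|u^\top(X-\mathbb EX)v|$ exceeds $3\|u\|\|v\|\sqrt{RL}$ with probability at most $2N^{-4.5R}$. A union bound gives Condition 2.

**Condition 3.** If $t\le1/4$, then $e^{\theta^2|J|}=q^{20t/3}\le q^2$. Each row group contains one planted row. Summing over partial selections $\tilde a$ on $I$ and using Fact A.1,
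$$\mathbb E\sum_{\tilde a}e^{\theta X(\tilde a,b_J)}\le\Big(e^{\theta^2|J|/2}\big(q^2+e^{\theta^2|J|}\big)\Big)^{|I|}\le2^kN^{s+5st/3}.$$
Each selection counted in Condition 3 contributes at least $N^{10st/3-4\zeta}$ to the sum. So the expected count is at most $N^{s(1-5t/3)+5\zeta}$.

**Condition 4.** Consider the pairs $(\tilde a,\tilde b)$ that agree with $(a,b)$ on exactly the groups $I'\supseteq I$ and $J'\supseteq J$, with corresponding fractions $s'$ and $t'$. There are at most $N^{2-s'-t'}$ of them.

The part of $\tilde a\times\tilde b$ outside $a\times b$ consists of $D=2k^2(1-s't')$ unbiased entries, and it is a disjoint union of two rectangles. If the pair is dense, these entries sum to at least $\theta D-8k^{3/2}$. By Fact A.1 with $\lambda=\theta$, this has probability at most $N^{-\frac53(1-s't')+8\zeta}$. Moreover,
$$2-s'-t'-\tfrac53(1-s't')=(1-t')(\tfrac13-s')-\tfrac23t'(1-s')\le(1-t)(\tfrac13-s)_+ .$$
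Summing over $I'$ and $J'$, the expected count is at most $N^{(1-t)(1/3-s)_++11\zeta}$.

In Conditions 3 and 4, the allowed count is thus at least $e^{4k}$ times the expected count. Markov's inequality and a union bound over $(I,J)$ prove both conditions.

**The likelihood ratio.** We use $\ln(1+z)\le z-z^2/2+z^3/3$. For a dense pair,
$$\ln\frac{\mu_{a,b}(X)}{\mu_0(X)}=\sum_{(i,j)\in a\times b}\ln(1+\theta X_{ij})\le\theta^2k^2+4\theta k^{3/2}+\theta^3k^2\le\big(\tfrac53+O(\zeta)\big)L .\qquad∎$$

### B.2 Proof of Lemma 3.4

View a pair $(a,b)$ as a single vector $z$, so that $\|z\|^2=3k$. For a nonempty family $F$ of pairs, let $z_F$ be its mean. Call a group *fixed* in $F$ if all members make the same choice in it. Put
$$\ell=\Big\lfloor\frac{k}{q^2\ln(3q)}\Big\rfloor .$$
We begin with a deterministic lemma.

**Lemma B.1.** *Every nonempty family $\Gamma$ of pairs has a subfamily $F$ with the following properties.*

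*(a) $|F|\ge N^{-O(\zeta)}|\Gamma|$.*

*(b) Each row or column outside the fixed groups is chosen by at most a $1/R$ fraction of $F$.*

*(c) Every subspace $V$ of dimension at most $\ell$ satisfies $\mathbb E_{z\in F}\|\mathrm{proj}_V(z-z_F)\|^2\le4k/q^2$.*

*Proof.* Let $\phi(F)$ be the number of fixed groups, and put $\Lambda=1+\ln R$. Choose a nonempty $F\subseteq\Gamma$ that maximizes
$$\|z_F\|^2+\ln|F|+\Lambda\phi(F).$$
Comparison with $\Gamma$ gives $|F|\ge e^{-3k(1+\Lambda)}|\Gamma|$, which proves (a).

Now partition $F$ into nonempty parts $F_j$ with relative sizes $p_j$. By maximality,
$$\sum_jp_j\|z_{F_j}-z_F\|^2=\sum_jp_j\big(\|z_{F_j}\|^2-\|z_F\|^2\big)\le\sum_jp_j\Big(\ln\frac1{p_j}-\Lambda\big(\phi(F_j)-\phi(F)\big)\Big).\tag{8}$$
Note that $\phi(F_j)\ge\phi(F)$ for every $j$.

For (b), suppose that a row or column is chosen by a fraction $p\in(0,1)$ of $F$. Split $F$ according to whether it is chosen. The part that chooses it has a new fixed group, so (8) gives $0\le p\ln(e/p)-\Lambda p$. Thus $p\le1/R$.

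For (c), cover the ball of radius $\sqrt{3k}$ in $V$ by at most $(3q)^\ell$ balls of radius $\sqrt{3k}/q$. Partition $F$ according to the first ball that contains $\mathrm{proj}_Vz$. Within each part, the projection has variance at most $3k/q^2$. By (8), the variance between parts is at most $\ell\ln(3q)\le k/q^2$. ∎

Now fix $S$, and let $\Gamma$ be the set of pairs $(a,b)$ that have $b\in S$ and are typical for $X$. We will show that, with probability $1-e^{-\Omega(k^2)}$ over $X\sim\mu_0$,
$$|\Gamma|\le N^{1/3-0.06+O(\zeta)}.\tag{9}$$
This suffices, because Lemma 3.3 then gives
$$\frac1N\sum_{b\in S}f_b(X)\le N^{-2+5/3+O(\zeta)}|\Gamma|\le N^{-0.06+O(\zeta)}\le N^{-0.055}.$$

**Step 1: an event of very high probability.** A *core* consists of sets $I,J$ of groups and a partial column selection $b_J$. There are at most $8^kN$ cores. For a given core, put $D=2k^2(1-s)(1-t)$. Let $\mathcal T$ be the set of pairs $(\bar a,\bar b)$ of partial selections, on the complements of $I$ and $J$, such that
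$$b_J\cup\bar b\in S\qquad\text{and}\qquad X(\bar a,b_J)\ge\theta(k-|I|)|J|-4k^{3/2}.$$

Consider a sequence $(\bar a_i,\bar b_i)_{i\le\ell}$ of elements of $\mathcal T$. Let $V_i$ be the span of $\bar a_1,\dots,\bar a_{i-1}$, and let $W_i$ be the span of $\bar b_1,\dots,\bar b_{i-1}$. Define
$$x_i=\mathrm{proj}_{V_i}\bar a_i,\qquad y_i=\mathrm{proj}_{W_i}\bar b_i,\qquad P=\sum_{i=1}^\ell\big(\bar a_i\bar b_i^\top-x_iy_i^\top\big).$$
The $i$-th summand is the component of $\bar a_i\bar b_i^\top$ orthogonal to $V_i\otimes W_i$. All earlier summands lie in $V_i\otimes W_i$. So the summands are mutually orthogonal, and $\|P\|_F^2\le\ell D$.

Let $C_1=20+12C_0$ and $C_2=4+2C_1$. Call the sequence *heavy* if
$$\langle X,P\rangle\ge\ell\,(\theta D-C_2k^{3/2}).$$
Condition on the columns of $X$ in the groups $J$. This determines $\mathcal T$, and $P$ vanishes on those columns. By Fact A.1 with $\lambda=\theta$, a fixed sequence is heavy with probability at most $p^\ell$, where
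$$p=N^{-\frac53(1-s)(1-t)+C_2\zeta}.$$
Apply Markov's inequality and a union bound over the cores. Except with probability $8^kNe^{-k\ell}=e^{-\Omega(k^2)}$,
$$\text{every core has at most }(e^k|\mathcal T|\,p)^\ell\text{ heavy sequences.}\tag{10}$$

From now on, fix an $X$ that satisfies (10). We may assume that $\Gamma$ is nonempty, so Conditions 1 and 2 hold. Take $F\subseteq\Gamma$ from Lemma B.1. Its fixed groups $I,J$ and its common selection $b_J$ form a core. By Lemma B.1(a), it suffices to prove the bound (9) for $F$.

**Step 2: a large core.** Suppose that $s\ge0.06$ or $t\ge1/4$. All members of $F$ are dense and agree on $I$ and $J$. Condition 4, applied to any one of them, gives
$$|F|\le N^{(1-t)(1/3-s)_++15\zeta}\le N^{1/3-0.06+15\zeta}.$$

**Step 3: a small core.** Suppose that $s<0.06$ and $t<1/4$. Restricting the members of $F$ to the non-fixed groups gives $|F|$ distinct elements $(\bar a,\bar b)$ of $\mathcal T$. Let $(x,y)$ be their mean. By Lemma B.1(b), $\|x\|^2\le k/R$ and $\|y\|^2\le2k/R$.

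We first bound $x^\top Xy$. Let $u$ be a sum of $R$ independent samples of $\bar a$, and let $v$ be a sum of $R$ further independent samples of $\bar b$. Then $\mathbb E\|u\|^2\le2Rk$ and $\mathbb E\|v\|^2\le4Rk$. By Condition 2 and $L\le2kR$,
$$|x^\top Xy|=\frac{|\mathbb E\,u^\top Xv|}{R^2}\le5\sqrt8\,k\sqrt{L/R}\le20k^{3/2}.\tag{11}$$

Next, draw a sequence of $\ell$ independent uniform members of $F$, and restrict them to the non-fixed groups. We claim that it is heavy with probability at least $1/2$. We have
$$\|x_i-x\|^2=\|\mathrm{proj}_{V_i}(\bar a_i-x)\|^2+\mathrm{dist}(x,V_i)^2.$$
Since $\bar a_i$ is independent of $V_i$, Lemma B.1(c) bounds the mean of the first term by $4k/q^2$. For $i\ge2$, the space $V_i$ contains the average of the earlier samples, so the second term has mean at most $k/(i-1)$. For $i=1$ it is at most $k$. The same reasoning applies to $y_i$, with $2k$ in place of $k$ in the second term. Therefore
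$$\mathbb E\|x_i-x\|^2,\ \ \mathbb E\|y_i-y\|^2\ \le\ \frac{4k}{q^2}+\frac{4k}i .$$
By (11) and Condition 1,
$$\mathbb E|x_i^\top Xy_i|\le20k^{3/2}+\|X\|_{\rm op}\sqrt{2k}\;\mathbb E\big(\|x_i-x\|+\|y_i-y\|\big)\le\Big(20+6C_0\big(1+\tfrac q{\sqrt i}\big)\Big)k^{3/2}.$$
For large $k$ we have $\ell\ge4q^2$, so the sum over $i\le\ell$ is at most $C_1\ell k^{3/2}$. Hence $\sum_i|x_i^\top Xy_i|\le2C_1\ell k^{3/2}$ with probability at least $1/2$. Denseness gives $X(\bar a_i,\bar b_i)\ge\theta D-4k^{3/2}$ for every $i$, and the claim follows.

So this core has at least $|F|^\ell/2$ heavy sequences, and (10) gives $|F|\le2e^k|\mathcal T|\,p$. Apply Condition 3 to any member of $F$, with the row groups $[k]\setminus I$ and the column groups $J$. It gives $|\mathcal T|\le|S|\,N^{(1-s)(1-5t/3)+15\zeta}$. Consequently,
$$|F|\le|S|\,N^{-\frac23(1-s)+O(\zeta)}\le N^{\frac13-0.1+\frac23s+O(\zeta)}\le N^{\frac13-0.06+O(\zeta)}.$$
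This proves (9), and with it Lemma 3.4. ∎
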